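# How many spacings are needed to estimate a nonquadratic functional of a density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on the circle, bounded away from zero and Hölder of order $0<s\le1$. The minimax rate for its entropy is $n^{-\gamma}$, where $\gamma=\min\{1/2,\,4s/(1+4s)\}$. We ask whether a sum-function of $\ell$ consecutive spacings, with $\ell$ fixed, can reach this rate. We show that the best exponent of such a statistic, over all measurable summands, is $\min\{\gamma,\max(\ell,2)s\}$. The least number of spacings giving the minimax rate is one for $s\ge1/4$, three for $1/12\le s<1/4$ and four for $s<1/12$. The same exponents hold for $\int f^\alpha$ when $\alpha\notin\{0,1,2,\dots\}$. The two thresholds are those at which the cubic Haar estimator of Kerkyacharian and Picard acquires its second and third terms. For $\int f^3$ itself, two spacings always give the minimax exponent. The main lower bound comes from the divergence of the Euler–Maclaurin series.

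*Key words and phrases.* Minimax estimation, entropy, integral functionals of a density, spacings, Haar basis.

## 1. Introduction

We observe independent variables $X_1,\dots,X_n$ with density $f$ on $\mathbb R/\mathbb Z$ and wish to estimate $\int\Phi(f)$. Fix $0<s\le1$, $M>0$ and $0<A<1<B$. We assume that $f$ belongs to the class $\mathcal F$ of densities such that
$$A\le f\le B,\qquad |f(x)-f(x')|\le M|x-x'|^s .$$
For smooth $\Phi$ with $\Phi''(1)\neq0$, the minimax rate is $n^{-\gamma}$, where
$$\gamma=\min\Big\{\frac12,\ \frac{4s}{1+4s}\Big\}.$$
Bickel and Ritov (1988) found this rate for $\int f^2$. Birgé and Massart (1995) proved the general lower bound and attained it for $s\ge1/4$; see also Laurent (1996). Kerkyacharian and Picard (1996) settled the case $s<1/4$ by estimating $\int f^3$. Their construction was developed by Tchetgen, Li, Robins and van der Vaart (2008) and by Mukherjee, Tchetgen Tchetgen and Robins (2015). For a nonpolynomial $\Phi$, these methods correct a pilot estimate of $f$ by $U$-statistics.

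An older method needs no pilot. One sorts the sample and adds up a function of a few consecutive gaps [Darling (1953), Pyke (1965), Vasicek (1976), Hall (1984), van Es (1992)]. Its multivariate relative is the nearest neighbour estimator of Kozachenko and Leonenko (1987). With a fixed number of neighbours, Singh and Póczos (2016) obtain a bias of order $n^{-s}$ in dimension one. Jiao, Gao and Han (2018) prove near optimality over classes where $f$ may vanish, for which the minimax rate is slower. With a growing number of neighbours, Berrett, Samworth and Yuan (2019) and Berrett and Samworth (2023) obtain efficiency in the parametric zone. We know of no estimator of this family attaining $n^{-\gamma}$ for the entropy when $s<1/4$.

Our question is suggested by the form of the Kerkyacharian–Picard estimator. It has one term for $s\ge1/4$, two for $1/12\le s<1/4$ and three for $s<1/12$. The value $1/4$ is the elbow of the minimax rate. Nothing happens to that rate at $1/12$, so this value looks like a by-product of the construction. Is there a sense in which, below $1/12$, one really has to examine larger groups of neighbouring observations?

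Let $R_{n,\ell}(\Phi)$ be the minimax root mean squared error over $\mathcal F$ among sum-functions of $\ell$ consecutive spacings. The summand is any measurable function and may depend on $n$ and on the location. For $\Phi(x)=x\log x$, and for $\Phi(x)=x^\alpha$ with $\alpha\notin\{0,1,2,\dots\}$, we prove that
$$\lim_{n\to\infty}\frac{-\log R_{n,\ell}(\Phi)}{\log n}=\min\{\gamma,\ \max(\ell,2)\,s\}.\tag{1}$$
We also find the exponents for the cube. The least $\ell$ giving the exponent $\gamma$ is as follows.

| | $s\ge 1/4$ | $1/12\le s<1/4$ | $s<1/12$ |
|---|---|---|---|
| entropy; $\int f^\alpha$, $\alpha\notin\{0,1,2,\dots\}$ | 1 | 3 | 4 |
| $\int f^3$ | 1 | 2 | 2 |

Three points deserve mention.

1. For the entropy, and for $\alpha<3/2$, we attain $n^{-\gamma}$ up to a constant. The estimator is explicit. It uses the value of $s$, but no pilot and no sample splitting.
2. The construction combines two known ideas. One is to write $\Phi$ as a Laplace transform, as Ryu, Ganguly, Kim, Noh and Lee (2022) do for nearest neighbours. The other is the pair of Haar kernels of Kerkyacharian and Picard. We apply these kernels inside the windows that contain exactly two or three observations.
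3. The lower bound concerns a class of statistics and is not a testing bound. We show that a statistic with too small a bias yields an approximate analytic solution of a difference equation whose formal solution diverges. For a polynomial $\Phi$ the formal solution terminates, so this obstruction does not apply to the cube.

Section 2 fixes the notation. Section 3 presents the estimator, and Section 4 proves the lower bounds. Section 5 treats the cube, and Section 6 gives some extensions. The variance bounds and a reduction lemma are proved in the Appendix.

## 2. Spacing statistics and Haar kernels

### 2.1. Spacing statistics

We dilate the circle by the factor $n$ and put $g(y)=f(y/n)$. Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered values of the $nX_i$ in $[0,n)$. Put $Y_{(i+n)}=Y_{(i)}+n$ and $D_i=Y_{(i+1)}-Y_{(i)}$. A *block* is a sequence of $\ell+1$ consecutive points.

**Definition 1.** An *$\ell$-spacing statistic* is a statistic
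$$\hat T=\sum_{i=1}^n h(Y_{(i)},\dots,Y_{(i+\ell)}),$$
where $h$ is measurable and unchanged when $n$ is added to all its arguments. Taking the infimum over all such $h$, we set
$$R_{n,\ell}(\Phi)=\inf_h\ \sup_{f\in\mathcal F}\Big\{E_f\Big(\hat T-\int\Phi(f)\Big)^2\Big\}^{1/2}.$$

The intensity of the blocks at $y=(y_0<\dots<y_\ell)$ is
$$p_n(g;y)=\frac{n!}{(n-\ell-1)!\,n^{\ell+1}}\prod_{i=0}^\ell g(y_i)\,\Big(1-\frac1n\int_{y_0}^{y_\ell}g\Big)_+^{n-\ell-1}.$$
Its Poisson counterpart is
$$p(g;y)=\prod_{i=0}^\ell g(y_i)\,\exp\Big(-\int_{y_0}^{y_\ell}g\Big).$$

### 2.2. Haar kernels

Let $\psi_{jk}$ be the Haar wavelets on $[0,1]$, and let $E_J$ denote averaging over the dyadic intervals of length $2^{-J}$. The kernel of $E_J-E_0$ is
$$K_J(t,t')=\sum_{0\le j<J}\sum_k\psi_{jk}(t)\psi_{jk}(t').$$
It satisfies $|K_J|\le2^J$ and $\iint K_J^2\le2^J$.

Let $v$ have mean zero and $s$-Hölder constant $\mu$ on $[0,1]$. Then $\|v\|_\infty\le\mu$ and $\|v-E_Jv\|_\infty\le\mu2^{-Js}$. Since $v-E_Jv$ is orthogonal to $E_Jv$ and to $(E_Jv)^2$,
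$$\Big|\int v^2-\int(E_Jv)^2\Big|\le\mu^22^{-2Js},\qquad \Big|\int v^3-\int(E_Jv)^3\Big|\le3\mu^32^{-2Js}.\tag{2}$$
Throughout, $\Lambda=n^{1-2\gamma}$ and $m=\max(\ell,2)$. We have
$$n^{-4s}\le n^{-3s}\Lambda^{-s}\le n^{-2s}\Lambda^{-2s}\le n^{-\gamma},\qquad \Lambda/n=n^{-2\gamma}.\tag{3}$$

**Remarks.**

1. We always take $n$ large enough. The constants $c,C>0$ may change from line to line. They do not depend on $n$, $f$ or $h$.
2. The additive form in Definition 1 is essential, since the collection of all blocks determines the sample.
3. If $\Phi$ is smooth and $\Phi''(1)\ne0$, every estimator has maximal risk at least $cn^{-\gamma}$ [Birgé and Massart (1995)]. We recall the argument for our class. Give independent random signs to the $k$ periods of $ck^{-s}\sin2\pi kx$ and add the result to $1$. The functional moves by an amount of order $k^{-2s}$, and the likelihood ratio of the mixture has second moment at most $\exp(Cn^2k^{-1-4s})$. Take $k\asymp n^{2/(1+4s)}$. For the bound $cn^{-1/2}$, compare the densities $1+\tau\sin2\pi x$ at a small fixed $\tau>0$ and at $\tau+n^{-1/2}$.

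## 3. Estimation from at most four spacings

Suppose that, for a signed Radon measure $\nu$ on $(0,\infty)$ and all $\lambda\in[A,B]$,
$$\Phi''(\lambda)=\int w^2e^{-w\lambda}\,\nu(dw),\qquad \|\nu\|:=\int w^{3/2}e^{-Aw/4}\,|\nu|(dw)<\infty.\tag{4}$$
Integrating twice from $1$ and using $\int(f-1)=0$, we get
$$\int\Phi(f)=\Phi(1)+\int(T_w-e^{-w})\,\nu(dw),\qquad T_w=\int e^{-wf}.\tag{5}$$
We estimate $T_w$ from the windows $[a,a+w]$. Let $N$ be the number of points $Y_{(i)}$ in such a window, and write these points as $a+w\tau_1,\dots,a+w\tau_N$. Let $J\ge0$ be the least integer with $4^J\ge\Lambda$.

*Empty windows.* Put $G_0=1$.

*Windows with two points.* Put $G_2(\tau_1,\tau_2)=K_{2J}(\tau_1,\tau_2)$.

*Windows with three points.* Put $G_3(\tau_1,\tau_2,\tau_3)=\int_0^1\prod_{i=1}^3K_J(t,\tau_i)\,dt$.

For $j=0,2,3$, set
$$U_j(w)=\frac1n\int_0^n\mathbf 1\{N=j\}\,G_j(\tau)\,da .$$

**Definition 2.** The *window estimator of order $\ell$* is
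$$\hat T_\ell=\Phi(1)+\int\big(V_\ell(w)-e^{-w}\big)\,\nu(dw),\qquad V_\ell=U_0+U_2\mathbf 1_{\ell\ge3}-U_3\mathbf 1_{\ell\ge4}.$$

This is an $\ell$-spacing statistic. Indeed, since $\sum_{i=1}^n D_i=n$,
$$U_0(w)-e^{-w}=\frac1n\sum_{i=1}^n\big\{(D_i-w)_+-e^{-w}-(D_i-1)\mathbf 1_{w\le1}\big\},$$
and each summand is $\nu$-integrable. For $j=2,3$, group the windows according to the run of $j$ consecutive points that they contain. The contribution of a run depends only on its $j-1$ inner spacings and on the two adjacent ones.

**Theorem 1.** *Under (4), with $C$ depending only on $s,M,A,B$,*
$$\sup_{f\in\mathcal F}\Big\{E_f\Big(\hat T_\ell-\int\Phi(f)\Big)^2\Big\}^{1/2}\le C\|\nu\|\,\big(n^{-\gamma}+n^{-ms}\big).$$

### 3.1. Proof of Theorem 1

Take a window with $w<n$. Let $\bar g$ be the mean of $g$ on it, and let $v(t)=g(a+wt)-\bar g$. The Hölder constant of $v$ is at most $M(w/n)^s$. By periodicity,
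$$T_w=\frac1n\int_0^n e^{-w\bar g}\int_0^1e^{-wv(t)}\,dt\,da.\tag{6}$$
Expand $e^{-wv}$ up to degree $\min(m,4)-1$. The linear term integrates to zero. Since $g\ge A$, the remainder contributes at most $Cw^2e^{-Aw/2}n^{-\min(m,4)s}$.

On the other hand,
$$E\,\mathbf 1\{N=j\}G_j(\tau)=\frac{w^j}{j!}\,\pi_j\,M_j,\qquad \pi_j=\frac{n!}{(n-j)!\,n^j}\Big(1-\frac{w\bar g}n\Big)^{n-j},$$
where $M_0=1$, $M_2=\int(E_{2J}v)^2$ and $M_3=\int(E_Jv)^3$. These three quantities are bounded.

For $0\le x\le n$ we have $0\le e^{-x}-(1-x/n)^n\le x^2e^{-x}/n$. It follows that
$$w^j\,|\pi_j-e^{-w\bar g}|\le Cw^2e^{-Aw/2}/n,\qquad j=0,2,3.$$
By (2) and (3),
$$\Big|M_2-\int v^2\Big|\le Cw^{2s}n^{-\gamma},\qquad \Big|M_3-\int v^3\Big|\le Cw^{3s}n^{-\gamma}.$$
Comparing with the expansion of (6), we obtain
$$|EV_\ell(w)-T_w|\le Cw^2e^{-Aw/2}\big(n^{-\gamma}+n^{-ms}\big).$$
This also holds for $w\ge n$, where $V_\ell=0$ and $T_w\le e^{-Aw}$. Section A.1 shows that
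$$\operatorname{Var}U_j(w)\le Cw^3e^{-Aw/2}\,\Lambda/n,\qquad j=0,2,3.\tag{7}$$
The root mean squared error of $V_\ell(w)$ is therefore at most $Cw^{3/2}e^{-Aw/4}(n^{-\gamma}+n^{-ms})$. Minkowski's inequality and (5) finish the proof. $\square$

### 3.2. Entropy and powers

For $\Phi(x)=x\log x$, condition (4) holds with $\nu(dw)=w^{-2}dw$. In that case $\hat T_1$ is the classical statistic $-n^{-1}\sum\log D_i$ minus Euler's constant. For $\Phi(x)=x^\alpha$ with $\alpha<3/2$, it holds with $\nu(dw)=w^{-1-\alpha}dw/\Gamma(-\alpha)$.

Now let $\alpha\ge3/2$, possibly an integer. Given an integer $R$, choose a smooth function $\kappa$ such that
$$\operatorname{supp}\kappa\subset[1,2],\qquad\int\kappa=1,\qquad\int t^j\kappa(t)\,dt=0\quad(1\le j\le R).\tag{8}$$
Let $\hat\kappa$ be its Laplace transform. For $0<b\le1$, the function $\lambda^\alpha\hat\kappa(b\lambda)$ differs from $\lambda^\alpha$ by $O(b^R)$ on $[A,B]$. It is the Laplace transform of $b^{-\alpha-1}\chi(w/b)$, where
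$$\chi=\kappa^{(k)}*\frac{w_+^{k-\alpha-1}}{\Gamma(k-\alpha)},\qquad k=\lfloor\alpha\rfloor+1.$$
As $\chi$ is bounded, (4) holds for this function with $\|\nu\|\le Cb^{-\alpha-1}$. Take $b=n^{-\eta/(\alpha+1)}$ and $R$ large. For every $\eta>0$, Theorem 1 gives
$$R_{n,\ell}(x^\alpha)\le Cn^{\eta}\big(n^{-\gamma}+n^{-ms}\big).\tag{9}$$

## 4. Lower bounds for spacing statistics

**Theorem 2.** *Let $\Phi$ be continuous on $[A,B]$ and analytic near $1$. Suppose that $ms<1/2$.*

*(i) If $\ell=1$ and $\Phi'''(1)\ne0$, then $R_{n,1}(\Phi)\ge cn^{-2s}$ for all large $n$.*

*(ii) Suppose that $|\Phi^{(j)}(1)|\ge c_0^j\,j!$ for some $c_0>0$ and all large $j$. Then, for every $\eta>0$ and all large $n$,*
$$R_{n,\ell}(\Phi)\ge n^{-ms-\eta}.$$

For the entropy, $|\Phi^{(j)}(1)|=(j-2)!$ when $j\ge2$. For $x^\alpha$ with $\alpha\notin\{0,1,2,\dots\}$, we have $|\Phi^{(j)}(1)|\asymp j!\,j^{-\alpha-1}$. Thus (ii) applies to both. When $ms\ge1/2$, Remark 3 already gives the required lower bound. Since $2s\ge\gamma$ exactly when $s\ge1/4$, and $3s\ge\gamma$ exactly when $s\ge1/12$, we obtain the following.

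**Corollary 1.** *Formula (1) holds for the entropy and for $x^\alpha$, $\alpha\notin\{0,1,2,\dots\}$. For the entropy, and for such $\alpha<3/2$, the least $\ell$ with $R_{n,\ell}(\Phi)=O(n^{-\gamma})$ is $1$ if $s\ge1/4$, $3$ if $1/12\le s<1/4$, and $4$ if $s<1/12$.*

The proof of Theorem 2 studies how the mean of a statistic responds to a small oscillation of frequency $\xi$ around the level $\lambda$. Let $u$ be a fixed real trigonometric polynomial. Let $H$ be a real, integrable, compactly supported function of $y=(0=y_0<y_1<\dots<y_\ell)$. Define
$$e(\lambda,\xi,\varepsilon)=\frac1{2\pi}\int_0^{2\pi}\!\!\int H(y)\,p\big(\lambda+\varepsilon u(\xi\,\cdot+\theta);y\big)\,dy\,d\theta .$$
Let $e_m(\lambda,\xi)$ be the coefficient of $\varepsilon^m$ in this entire function. The corresponding coefficient for the target is $a_m\Phi^{(m)}(\lambda)$, where
$$a_m=\frac1{2\pi\,m!}\int_0^{2\pi}u^m .$$
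The next lemma is proved in Sections A.2 and A.3.

**Lemma 1.** *Let $\Phi$ be continuous on $[A,B]$ and analytic near $1$. There are $\delta,C>0$ with the following property for all large $n$. If an $\ell$-spacing statistic has maximal risk at most $r$, where $n^{-1/2}\le r\le1$, then some $H$ as above satisfies*
$$\int|H(y)|\,e^{-2y_\ell/3}\,dy\le Cn\tag{10}$$
*and, for all real $\xi$ and all real $\lambda$ with $|\lambda-1|\le\delta$,*
$$\big|e_m(\lambda,\xi)-a_m\Phi^{(m)}(\lambda)\big|\le C\,r\,n^{ms}(1+|\xi|)^{ms}.\tag{11}$$

### 4.1. One spacing

We begin with (i). Take $u=\cos$, let $r$ be as in Lemma 1, and put $\rho=rn^{2s}$. Set $\Psi(\lambda)=\lambda^2\int H(w)e^{-\lambda w}dw$.

For $\ell=1$ we have $p(g;y)=-\partial_{y_0}\partial_{y_1}\exp(-\int_{y_0}^{y_1}g)$. The average over $\theta$ of $(\int_0^w\cos(\xi y+\theta)\,dy)^2$ is $(1-\cos\xi w)/\xi^2$. Hence
$$e_2(\lambda,\xi)=\frac{\Psi(\lambda)-\operatorname{Re}\Psi(\lambda+i\xi)}{2\xi^2},\qquad a_2=\frac14 .$$
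At $\xi=0$, (11) gives $|\Psi''-\Phi''|\le C\rho$ on $[1-\delta,1+\delta]$.

Next put $\lambda_0=1-\delta$ and $G(z)=\Psi(\lambda_0+z)-\Psi(\lambda_0)-\Phi''(\lambda_0)z^2/2$. By (11),
$$|\operatorname{Re}G(i\xi)|\le C\rho(1+|\xi|)^{2+2s}.$$
For fixed $n$, the function $G$ is entire and is $O(1+|z|^2)$ on $\operatorname{Re}z\ge0$. Cauchy's formula on this half-plane, applied at $x$ and $-x$, gives
$$G'''(x)=-\frac6\pi\int\frac{\operatorname{Re}G(i\xi)}{(x-i\xi)^4}\,d\xi,\qquad x>0.$$
Since $s<1/4$, we get $|\Psi'''|\le C\rho$ on $[1,1+\delta]$. So $\Phi''$ varies by at most $C\rho$ on this interval. As $\Phi'''(1)\ne0$, this forces $\rho\ge c$. Since $n^{-1/2}=o(n^{-2s})$, assertion (i) follows. $\square$

### 4.2. A difference equation

From now on $u(y)=\cos y+\cos2y$, so that $a_m>0$ for every $m\ge2$. Write
$$\Delta F(\lambda,\xi)=F(\lambda+i\xi,\xi)-F(\lambda,\xi).$$
The oscillation does not change the mass of a window whose length is a multiple of its period. The following lemma is the algebraic consequence of this fact.

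**Lemma 2.** *Under (10), there is an entire function $F$ such that*
$$(i\xi)^m e_m=\Delta F.\tag{12}$$
*Moreover, $|F|+|e_m|\le Cn$ on a complex polydisc centred at $(1,0)$ which does not depend on $n$.*

*Proof.* Let $g=\lambda+\varepsilon u(\xi\,\cdot+\theta)$, and let $y_0$ vary for the moment. Put
$$w=y_\ell-y_0,\qquad U=\int_{y_0}^{y_\ell}u(\xi y+\theta)\,dy.$$
Then
$$p(g;y)=-\partial_{y_0}\partial_{y_\ell}\Big[e^{-\lambda w}e^{-\varepsilon U}\prod_{j=1}^{\ell-1}g(y_j)\Big].\tag{13}$$
Let $z_j=e^{i(\xi y_j+\theta)}$ and $q=z_0/z_\ell=e^{-i\xi w}$. Let $\mathcal P$ be the ring of polynomials in $\lambda$, $\xi$ and the $z_j^{\pm1}$. The quantity $\xi U$ is a Laurent polynomial in $z_0,z_\ell$ which vanishes when $z_0=z_\ell$. It is therefore divisible by $q-1$ in $\mathcal P$.

Consider the coefficient of $\varepsilon^m$ inside the bracket in (13). The product has only $\ell-1<m$ factors, so each term contains a power $U^k$ with $1\le k\le m$. The accompanying coefficient of $\varepsilon^{m-k}$ in the product has degree $\ell-1-(m-k)<k$ in $\lambda$. After multiplication by $(i\xi)^m$, the coefficient of $\varepsilon^m$ thus has the form
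$$e^{-\lambda w}\sum_{k=1}^m(q-1)^kP_k,\qquad P_k\in\mathcal P,\quad\deg_\lambda P_k<k.$$
For $P\in\mathcal P$ we have $\Delta(e^{-\lambda w}P)=e^{-\lambda w}(q-1+q\Delta)P$. Also $\Delta^kP_k=0$. Hence
$$e^{-\lambda w}(q-1)^kP_k=\Delta\Big[e^{-\lambda w}\sum_{j=0}^{k-1}(q-1)^{k-1-j}(-q\Delta)^jP_k\Big].$$
The operator $\partial_{y_0}\partial_{y_\ell}$ commutes with $\Delta$ and preserves $e^{-\lambda w}\mathcal P$. It follows that $(i\xi)^m$ times the coefficient of $\varepsilon^m$ in $p(g;y)$ equals $\Delta(e^{-\lambda w}P)$, for some $P\in\mathcal P$ depending only on $\ell$.

Set $y_0=0$, integrate $e^{-\lambda w}P$ against $H$ and average over $\theta$. This defines $F$ and proves (12). Near $(1,0)$, the integrands defining $F$ and $e_m$ are bounded by
$$C|H(y)|(1+w)^m\exp\{(C|\xi|-\operatorname{Re}\lambda)w\}.$$
The last assertion follows from (10). $\square$

### 4.3. Divergence of the formal solution

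We now prove (ii). We may assume that $ms+\eta<1/2$. Suppose that $R_{n,\ell}(\Phi)<n^{-ms-\eta}$ for infinitely many $n$, and apply Lemmas 1 and 2 for these $n$.

The function $\mathcal E=e_m-a_m\Phi^{(m)}$ is analytic and bounded by $Cn$ on a fixed polydisc centred at $(1,0)$. At the real points of this polydisc it is bounded by $Cn^{-\eta}$.

We use the two-constants theorem [see Ransford (1995)] in the following form. If an analytic function is bounded by $K$ on a disc, and by $K\epsilon\le K$ on its real diameter, then its modulus at $z$ is at most $K\epsilon^{\omega(z)}$. Here $\omega(z)$ is the harmonic measure of the diameter in the half-disc containing $z$, and it tends to $1$ as $z$ approaches the centre. Applying this in each variable, we find $\delta_1\in(0,1)$, independent of $n$, such that
$$|\mathcal E|\le Cn^{-\eta/2},\qquad|F|\le Cn\qquad\text{for complex }\lambda,\xi\text{ with }|\lambda-1|,|\xi|\le\delta_1.\tag{14}$$

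Write $x/(e^x-1)=\sum_k\beta_kx^k$. Then $|\beta_k|\le1$ for all $k$, and $|\beta_j|\ge(2\pi)^{-j}$ for even $j$. Put $z=i\xi$, and let $[\,\cdot\,]_j$ denote the coefficient of $z^j$. On formal power series in $z$ we have $\Delta=e^{z\partial_\lambda}-1$. So (12) gives the Euler–Maclaurin identity
$$\sum_k\beta_kz^{k+m}\partial_\lambda^ke_m=z\,\partial_\lambda F.$$
Comparing the coefficients of $z^{j+m}$ at $\lambda=1$, we obtain the finite identity
$$a_m\beta_j\Phi^{(j+m)}(1)=\partial_\lambda[F]_{j+m-1}(1)-\sum_{k=0}^j\beta_k\,\partial_\lambda^k[\mathcal E]_{j-k}(1).$$
By (14) and Cauchy's inequalities, the right-hand side has modulus at most
$$C\delta_1^{-j}\{n+(j+1)!\,n^{-\eta/2}\}.$$
The assumption on $\Phi$ now gives a constant $C_1>1$, independent of $n$ and $j$, such that for all large even $j$,
$$1\le C_1^{\,j}\Big(\frac n{j!}+n^{-\eta/2}\Big).$$
Choose $j$ even with $j=\eta\log n/(4\log C_1)+O(1)$. Then $C_1^j\asymp n^{\eta/4}$, while $j!$ grows faster than any power of $n$. The right-hand side tends to zero, which is a contradiction. $\square$

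## 5. The cubic functional

**Theorem 3.** *For $\Phi(x)=x^3$ and $0<s\le1$,*
$$\lim_{n\to\infty}\frac{-\log R_{n,\ell}(\Phi)}{\log n}=\begin{cases}\min(1/2,\,2s),&\ell=1,\\ \gamma,&\ell\ge2.\end{cases}$$

*Proof.* In view of (9), Theorem 2(i) and Remark 3, only the upper bound for $\ell=2$ and $s<1/4$ remains.

Let $0<\eta<(1-2\gamma)/2$, and put $a=\Lambda^{-1}$, $b=\Lambda^{-1/2}$ and $W=n^{-\eta}$. Then $4b\le W$ for large $n$. Take $\kappa$ as in (8), with $W^R\le1/n$, and write $\kappa_b=b^{-1}\kappa(\cdot/b)$. Define
$$k=3\kappa_a-2\kappa_b-\kappa_b*\kappa_b,\qquad H(t_1,t_2)=\kappa_b(t_1)\kappa_b(t_2)+k(t_1)\kappa_W(t_1+t_2).$$
The estimator is $\hat T=n^{-1}\sum_iH(D_i,D_{i+1})$. By Section A.1,
$$\operatorname{Var}\hat T\le C\|H\|_2^2/n\le Cn^{-2\gamma+\eta}.$$

Since $H$ has bounded support and $\|H\|_1\le C$, replacing $p_n$ by $p$ changes the mean by $O(1/n)$. Let $\langle\cdot\rangle$ denote the average over $[0,n]$. Put $g_t=g(\cdot+t)$ and $S(t)=\langle g(g_t-g)^2\rangle$. Taylor's formula for a primitive of $\varphi$ shows that, for every continuous $n$-periodic $v$,
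$$|\langle\varphi(v)(v_t-v)\rangle|\le\|\varphi'\|_\infty\|v_t-v\|_\infty^2,\tag{15}$$
where $\|\varphi'\|_\infty$ is taken over the range of $v$.

*First term of $H$.* Let $w=t_1+t_2\le4b$. The identity
$$x_1x_2x_3=\frac13\sum_ix_i^3-\frac16\Big(\sum_ix_i\Big)\sum_{i<j}(x_i-x_j)^2$$
gives
$$\langle gg_{t_1}g_w\rangle=\int f^3-\tfrac12\{S(t_1)+S(t_2)+S(w)\}+O\big((b/n)^{3s}\big).$$
To account for the exponential factor in $p$, consider the function $x_1x_2x_3(e^{-wx_4}-1)$. Its derivatives are $O(b)$ on $[A,B]^4$. Expanding it to first order at $(g,g,g,g)$ and applying (15), we get
$$\big\langle gg_{t_1}g_w\big(e^{-\int_0^wg_t\,dt}-1\big)\big\rangle=\langle g^3(e^{-wg}-1)\rangle+O(bn^{-2s}).$$
By (8), the integral of $\langle g^3(e^{-wg}-1)\rangle$ against $\kappa_b(t_1)\kappa_b(t_2)$ is $O(b^R)$. So the first term of $H$ contributes
$$\int f^3-\frac12\int(2\kappa_b+\kappa_b*\kappa_b)S+O\big((b/n)^{3s}+bn^{-2s}+n^{-1}\big).\tag{16}$$

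*Second term of $H$.* Its contribution is $\int k(t)\langle gg_tQ\rangle\,dt$, where
$$Q(y)=\int\kappa_W(w)\,g(y+w)\,e^{-\int_y^{y+w}g}\,dw=\int\kappa_W'(w)\,e^{-\int_y^{y+w}g}\,dw.$$
The first expression and (8) give $|Q-g|\le Cn^{-s}$. The second gives $|Q'|\le Cn^{-s}/W$. For $0\le t\le4b$, applying (15) to $Q$ yields
$$\langle Q(g_t^2-g^2)\rangle=\langle(Q_{-t}-Q)(g^2-Q^2)\rangle+\langle(Q_{-t}-Q)Q^2\rangle=O(bn^{-2s}/W).$$
Now use $2gg_t=2g^2+(g_t^2-g^2)-(g_t-g)^2$ and $\int k=0$. The second term of $H$ contributes
$$-\frac12\int kS+O\big(n^{-3s}b^{2s}+bn^{-2s}/W\big).\tag{17}$$

When (16) and (17) are added, the only integral of $S$ that remains is $-\frac32\int\kappa_aS=O((a/n)^{2s})$. Since $b\le\Lambda^{-2s}$, (3) shows that the bias is $O(n^{-\gamma+\eta})$. $\square$

## 6. Extensions

Periodicity is not needed in Theorem 1. If $f$ is Hölder only on $[0,1]$, the windows containing the jump at $0$ form a fraction $w/n$ of all windows of length $w$. They add at most $Cw^3e^{-Aw/2}/n$ to the bias of $V_\ell(w)$. The lower bounds persist for this larger class, so Corollary 1 holds for it too.

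On the $d$-dimensional torus, dilate by $n^{1/d}$, use cubes of volume $w$ as windows, and take $4^{Jd}\asymp\Lambda$. For $s\le1$, Sections 3.1 and A.1 then apply with $s$ replaced by $s/d$. The entropy is thus estimated at the rate $n^{-1/2}+n^{-4s/(4s+d)}$ from cubes containing at most three observations.

We have not determined whether the factor $n^{-\eta}$ can be removed from Theorem 2(ii) when $\ell\ge2$. For integer powers larger than three, (9) shows that four spacings give the minimax exponent, but we do not know the least number.

## APPENDIX

### A.1. Bounds on the variances

Let $U$ be a symmetric statistic and let $U'$ be any function of the first $n-1$ observations. The inequality of Efron and Stein (1981) gives $\operatorname{Var}U\le nE(U-U')^2$. Write $Y=nX_n$. We may assume that $w<n$.

*Empty windows.* Let $Z\in[0,w]$ be the measure of the set of windows that contain $Y$ and no other observation. Inserting $Y$ decreases $U_0(w)$ by $Z/n$. Hence
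$$\operatorname{Var}U_0(w)\le n^{-1}\min\{E(Z-w)^2,\ EZ^2\}.$$
We have $Z=w$ unless another point lies within $w$ of $Y$, so $E(Z-w)^2\le2Bw^3$. Also $EZ^2\le w\,EZ\le w^2e^{-3Aw/4}$. These two bounds give (7) for $j=0$.

*Windows with $j=2,3$ points.* We have $\|G_2\|_2^2\le4^J$ and $\|G_3\|_2^2=\iint K_J^3\le4^J$. Let $Z_a=\mathbf 1\{N=j\}G_j(\tau)$, and let $Z_a'$ be the same quantity computed without $Y$. They differ only if the window contains $Y$, and
$$E\big[\mathbf 1\{\text{the window contains }Y\}\,(Z_a^2+Z_a'^2)\big]\le\frac{C(1+w)}n\,w^je^{-3Aw/4}\|G_j\|_2^2.$$
Such windows form a set of measure $w$. The Schwarz inequality gives
$$\operatorname{Var}U_j(w)\le C(1+w)w^{j+1}e^{-3Aw/4}\Lambda/n,$$
which implies (7).

*The statistic of Section 5.* Inserting $Y$ creates three blocks and destroys two. Since $H$ has bounded support and $g\le B$, the expected sum of $H^2$ over these five blocks is at most $C\|H\|_2^2$. Hence $\operatorname{Var}\hat T\le C\|H\|_2^2/n$.

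### A.2. Proof of Lemma 1: normalization of the summand

A small risk does not imply that $h$ is small, because $h$ may contain terms that telescope. We first remove such terms. Put $L=\log^2n$. Call an increasing sequence *short* if all its gaps are at most $L$. For a finite sequence $y$, write $|y|$ for the length of its span. In this section, integrals over sequences are taken modulo the common shift by $n$.

*Step 1: the effect of inserting a point.* For $y=(y_{-\ell}<\dots<y_\ell)$, let $\partial h(y)$ be the sum of $h$ over the $\ell+1$ blocks of $y$, minus its sum over the $\ell$ blocks of $y\setminus\{y_0\}$.

Take $n-1$ uniform points on the dilated circle, and complete the sample in two independent ways. Let $y$ and $y'$ consist of the added point and its $\ell$ neighbours on each side. The two values of $\hat T$ differ by $\partial h(y)-\partial h(y')$. Since $r\le1$, this difference has second moment at most $4$.

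On pairs of short sequences with disjoint spans, $(y,y')$ has density
$$\frac{(n-1)!}{(n-1-4\ell)!\,n^{4\ell+2}}\Big(1-\frac{|y|+|y'|}n\Big)^{n-1-4\ell}\ \ge\ cn^{-2}e^{-|y|-|y'|}.$$
Let $\mu$ be the probability on short sequences with density proportional to $e^{-|y|}$. Its normalizing constant is of order $n$. So the integral of $(\partial h(y)-\partial h(y'))^2$ for $\mu\otimes\mu$, restricted to disjoint spans, is bounded.

For any short $y$ and $y'$, the sequences whose span is disjoint from both spans have $\mu$-measure at least $1/2$. Comparing $y$ and $y'$ through such a third sequence removes the restriction. Hence $\int(\partial h-c_1)^2d\mu\le C$ for some real number $c_1$.

Replace $h$ by $h-c_1$, so that now $\hat T=nc_1+\sum h$. This subtracts $c_1$ from $\partial h$. By the Schwarz inequality,
$$\int_{\rm short}|\partial h(y)|\,e^{-2|y|/3}\,dy\le Cn.\tag{18}$$

*Step 2: a new summand.* Let $\zeta$ be a short $n$-periodic configuration. For $b$ far to the right, let $V(x_0,\dots,x_{\ell-1})$ be the sum of $h$ over the blocks of the sequence formed by $x_0,\dots,x_{\ell-1}$ followed by $\zeta\cap(x_{\ell-1},b]$. Put
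$$\tilde h(x)=h(x)+V(x_1,\dots,x_\ell)-V(x_0,\dots,x_{\ell-1}).$$
This does not depend on $b$. Shifting the arguments of $V$ by $n$ subtracts from $V$ the sum of $h$ over one period of $\zeta$. Thus $\tilde h$ is invariant under that shift, and telescoping gives $\hat T=c_2+\sum\tilde h$ for a constant $c_2$.

The value $\tilde h(x)$ is the effect of deleting the points of $\zeta$ in $(x_{\ell-1},x_\ell)$ from left to right and then inserting $x_\ell$. Let $\zeta^+(z)$ denote the first $\ell$ points of $\zeta$ after $z$. For almost every $x$,
$$\tilde h(x)=\partial h\big(x_0,\dots,x_\ell,\zeta^+(x_\ell)\big)-\sum_{z\in\zeta\cap(x_{\ell-1},x_\ell)}\partial h\big(x_0,\dots,x_{\ell-1},z,\zeta^+(z)\big).$$
If $x$ is short, all the arguments of $\partial h$ in this formula are short.

Draw $\zeta$ from a Poisson process of unit intensity on the dilated circle. It is short with probability at least $1/2$. On short sequences, $\zeta^+(z)=(y_1,\dots,y_\ell)$ has density $e^{-(y_\ell-z)}$. We apply Mecke's formula to the sum over $z$ [see Last and Penrose (2017)], noting that integration over $x_\ell>z$ contributes a factor at most $3/2$. This gives
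$$E\Big[\mathbf 1\{\zeta\text{ short}\}\int_{\rm short}|\tilde h(x)|e^{-2|x|/3}dx\Big]\le\frac52\int_{\rm short}|\partial h(y)|e^{-2|y|/3}dy\le Cn.$$
Fix a short $\zeta$ for which the integral on the left is at most $Cn$. Set $\tilde h=0$ on blocks that are not short, and let $\tilde T=c_2+\sum\tilde h$.

*Step 3: the bias is preserved.* We have $\tilde T=\hat T$ on the event $\Omega$ that all spacings are at most $L$. Let $f\in\mathcal F$ with $f\ge3/4$. Then $p_n(g;x)\le Ce^{-2|x|/3}$, so $E\sum|\tilde h|\le Cn$.

Moreover, $P(\Omega^c)\le Cne^{-cL}$. The same bound holds conditionally on any short block, because the remaining points are then independent, with density at least $3/(4n)$ outside its span. From $|c_2|P(\Omega)\le E|\hat T|+E\sum|\tilde h|$ we get $|c_2|\le Cn$. Therefore
$$E|\tilde T-\hat T|\le Cn^2e^{-cL}+\{E\hat T^2\,P(\Omega^c)\}^{1/2}\le r.$$

Finally, for $y_0=0$ put $H(y)=\int_0^n\tilde h(a+y_0,\dots,a+y_\ell)\,da$. This function satisfies (10) and vanishes for $y_\ell>\ell L$. Both the class and the functional are invariant under rotations. Averaging the bias of $\tilde T$ over the rotations of $f$, we obtain
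$$\Big|c_2+\frac1n\int_0^n\mathcal B\big(g(a+\cdot)\big)\,da\Big|\le2r,\qquad\mathcal B(g)=\int H(y)p_n(g;y)\,dy-\Phi(g(0)),\tag{19}$$
for every $f\in\mathcal F$ with $f\ge3/4$.

### A.3. Proof of Lemma 1: response to an oscillation

*Step 1: test densities.* Fix a Lipschitz function $\chi$ on the circle, with mean zero and equal to $1$ on $[0,1/2]$. Let $\varphi_t$ be the trapezoid equal to $1$ on $[0,t]$ and to $0$ outside $[-1,t+1]$. Put $v(y)=\varphi_t(y)u(\xi y+\theta)$ and $(d_1,d_2,d_3)=(2,-1,-1)$. For $t\in\{n/40,\,n/20\}$, define on $[0,n]$
$$g(y)=1+(\lambda-1)\chi(y/n)+\varepsilon\sum_{k=1}^3d_k\,v(y-kn/10).$$
The mean of $g$ is $1$. The last term has $s$-Hölder constant at most $C|\varepsilon|(1+|\xi|)^s$. So, for small fixed $\delta$ and $c$, (19) applies whenever
$$|\lambda-1|\le2\delta,\qquad|\varepsilon|\le2\varepsilon_0,\qquad\text{where }\varepsilon_0=cn^{-s}(1+|\xi|)^{-s}.$$

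Let $b_n(\lambda,\xi,\varepsilon)$ be the average over $\theta$ of $\mathcal B(\lambda+\varepsilon u(\xi\,\cdot+\theta))$. Average the expression in (19) over $\theta$, and subtract the results for the two values of $t$.

Recall that $\mathcal B(g(a+\cdot))$ depends only on the restriction of $g$ to $[a,a+\ell L]$. The intervals that meet a sloping edge of a trapezoid contribute equally for both values of $t$, since moving the edge only shifts the phase. The intervals not contained in $[0,n/2]$ also contribute equally. For each $k$, what remains is a length $n/40$ of constant density that has become oscillating. Thus
$$\Big|\sum_{k=1}^3\big\{b_n(\lambda,\xi,d_k\varepsilon)-b_n(\lambda,\xi,0)\big\}\Big|\le Cr.\tag{20}$$

*Step 2: passing from $p_n$ to $p$.* Let $Z$ have the gamma density $x^ne^{-x}/n!$, and let $I=\int_{y_0}^{y_\ell}g$. For every Borel set $\mathcal A$ and every positive $g$, direct substitution gives
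$$E\big[p_n(ng/Z;y)\mathbf 1_{Z\in\mathcal A}\big]=p(g;y)\,P(I+Z'\in\mathcal A),$$
where $Z'$ has the gamma density $x^{n-\ell-1}e^{-x}/(n-\ell-1)!$.

Let $|\lambda-1|\le\delta$ and $|\varepsilon|\le\varepsilon_0$. Apply (20) with $(\lambda,\varepsilon)$ multiplied by $n/Z$, on the event $|n/Z-1|\le\delta/2$, and take expectations. On the support of $H$ we have $I\le CL$, so the last probability is $1-O(e^{-cn})$. The terms involving $\Phi$ change by $O(n^{-1/2})$. By (10) and $r\ge n^{-1/2}$, (20) therefore holds with $b_n$ replaced by
$$b(\lambda,\xi,\varepsilon)=e(\lambda,\xi,\varepsilon)-\frac1{2\pi}\int_0^{2\pi}\Phi(\lambda+\varepsilon u(\theta))\,d\theta.$$

*Step 3: the coefficient of $\varepsilon^m$.* Choose an integer $R>m$ with $Rs\ge2$. By (10), $|\partial_\varepsilon^Rb|\le Cn$ in the range considered, uniformly in real $\xi$. The Taylor remainder of order $R$ is thus at most $Cn\varepsilon_0^R\le Cr$.

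It follows that the Taylor polynomial of degree $R-1$ of
$$\varepsilon\mapsto\sum_{k=1}^3\{b(\lambda,\xi,d_k\varepsilon)-b(\lambda,\xi,0)\}$$
is bounded by $Cr$ on $[-\varepsilon_0,\varepsilon_0]$. By equivalence of norms on polynomials of fixed degree, its coefficient of $\varepsilon^m$ is $O(r\varepsilon_0^{-m})$. This coefficient equals
$$\{2^m+2(-1)^m\}\,\{e_m(\lambda,\xi)-a_m\Phi^{(m)}(\lambda)\}.$$
The first factor is nonzero for $m\ge2$, and (11) follows. $\square$
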